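# Memory and Unbiasedness in Linear Solves and Log-Determinant Estimation from Products with Relative Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two common safeguards for inexact Krylov computations are to store the whole basis and to replace biased approximations by unbiased ones. We determine what memory and unbiasedness are worth to an arbitrary randomized algorithm when each product $Av$ is returned with an error of size $u\|Av\|$. Let $A$ be an $n\times n$ symmetric matrix with spectrum in $[1,\kappa]$. Fix $0<\delta\le 1/2$, take $u=n^{-20}$, and let $\kappa$ lie between a large power of $n$ and $\exp(n^{\delta/20})$. With bounded errors and $O(n^2\log\kappa)$ bits of memory, $O(n\log\kappa)$ products suffice. With any memory between order $n\log^2\kappa$ and $n^{2-\delta}$ bits, the worst-case number of products is $\kappa^{\Theta(1)}$ for bounded errors and $\exp\Theta(\sqrt{\log n\log\kappa})$ for unbiased errors. These bounds hold for halving the residual of a linear system, for estimating an inverse quadratic form, and for estimating the log-determinant to additive error $n$. The constants in the exponents depend on $\delta$ and are not matched.

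**Keywords.** Krylov subspace methods, unbiased estimators, memory lower bounds, matrix–vector complexity, log-determinant

**AMS subject classifications.** 65F10, 65Y20, 68Q17, 68W20

## 1. Introduction

Iterative methods often work with an operator that they cannot apply exactly. The product may come from a truncated inner iteration, a Monte Carlo estimator, or a device that compresses its output. In such cases the error is naturally measured relative to the size of the product.

Gaussian process training illustrates the issues. Its objective is built from $y^\top A^{-1}y$ and $\log\det A$, and its gradient requires $A^{-1}y$. Xu, Cai, Huang, Chow and Xi [19] estimate these quantities by randomly truncated Krylov iterations, and they rely on two safeguards. The first is randomization, which trades truncation bias for a variance bounded by a multiple of the squared norm of the exact result. The second is memory: in their experiments, reorthogonalization against a short window is less reliable than reorthogonalization against the whole basis.

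We ask what these safeguards are worth when the algorithm is unrestricted. Can some method with short memory achieve what full storage achieves? If not, does it matter whether the errors are unbiased?

We count matrix–vector products (MVPs) and the bits kept from one MVP to the next. Given a symmetric $A\in\mathbb R^{n\times n}$ with spectrum in $[1,\kappa]$ and a unit vector $y$, we consider three tasks.

- **Solve:** find $x$ with $\|Ax-y\|\le 1/2$.
- **Quad:** find $y^\top A^{-1}y$ to additive error $1/4$.
- **LogDet:** find $\log\det A$ to additive error $n$.

Errors are *bounded* if their norm is at most $u\|Av\|$. They are *unbiased* if they have conditional mean zero and conditional root mean square at most $u\|Av\|$. Section 2.1 gives the model in full.

**Theorem 1.1 (Cost of limited memory).** *Fix $0<\delta\le1/2$. There are constants $C$ and $C_\delta$ such that the following holds for all large $n$ and each of the three tasks. Let $u\le n^{-20}$ and $u^{-C_\delta}\le\kappa\le\exp(n^{\delta/20})$.*

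*(a) With bounded errors and $O(n^2\log\kappa)$ bits, $O(n\log\kappa)$ MVPs suffice.*

*(b) With bounded errors and $S$ bits, where $Cn\log^2\kappa\le S\le n^{2-\delta}$, the optimal worst-case number of MVPs is*
$$n^{\Theta(\log\kappa/\log(1/u))}.$$

*(c) With unbiased errors, the same range of $S$, and $u\ge\exp(-\sqrt{\log n\log\kappa})$, it is*
$$\exp\Theta\big(\sqrt{\log n\,\log\kappa}\big).$$

*The constants in $\Theta$ depend only on $\delta$.*

For example, take $u=n^{-20}$ and $\kappa=n^{\log n}$. Nearly quadratic memory gives a nearly linear MVP count. With $n^{1.99}$ bits, every algorithm needs superpolynomially many MVPs. Unbiasedness then lowers the count from $n^{\Theta(\log n)}$ to $n^{\Theta(\sqrt{\log n})}$. It gives a superpolynomial saving, but it does not replace memory.

The theorem concerns a black-box operator at a fixed error level $u$. It makes no claim about IEEE rounding or about the errors of a particular inner iteration. It also needs $\kappa$ to exceed a power of $1/u$. Some such restriction is necessary, since Theorem 4.1 gives a polynomial MVP count with small memory when $\kappa\le1/u$.

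Section 2 describes the model and earlier work. Section 3 proves the lower bound for bounded errors, and Section 4 gives the algorithms. Section 5 treats unbiased errors, and Section 6 concludes. Appendix A lists the Gaussian facts that we use.

## 2. Background

We first fix the computational model and then review the two lines of work closest to ours.

### 2.1. Oracles and algorithms

An oracle answers a query $v\in\mathbb R^n$ with a vector $z$. It may be randomized and may depend on earlier queries. It is *bounded at level $u$* if always
$$\|z-Av\|\le u\|Av\|.$$
It is *unbiased at level $u$* if, conditionally on $v$ and the entire past,
$$\mathbb E z=Av,\qquad \mathbb E\|z-Av\|^2\le u^2\|Av\|^2 .$$
One unbiased oracle is the *Gaussian oracle* $z=Av+u\|Av\|g/\sqrt n$, with a fresh $g\sim\mathcal N(0,I)$ at each query.

An algorithm with $S$ bits has a state in $\{0,1\}^S$, initially fixed. Each query is a function of the state, and the next state is a function of the state and the answer. After $T$ queries, the output is a function of the state. These are arbitrary measurable functions, which may also depend on $y$, the step number and an unlimited random seed. The algorithm *solves* a task if it succeeds with probability at least $2/3$ for every input and every oracle of the given kind.

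This is the memory model of [11, 18]. It makes no assumption that the iterates lie in a Krylov space. A windowed method that keeps $w$ vectors and $O(n)$ further scalars in $b$-bit words has $S=O(wbn)$.

### 2.2. Inexact and unbiased Krylov methods

Greenbaum [6] related finite-precision conjugate gradients to polynomial approximation on small intervals around the eigenvalues. Musco, Musco and Sidford [13] showed that such polynomials can need degree $\kappa^{\Omega(1)}$ even when there are few eigenvalues. As they point out, this does not give a lower bound for algorithms. Kelner et al. [7] study low-memory methods for objectives with several scales. Lower bounds for all algorithms with exact MVPs appear in [2, 5]; they cannot exceed $n$.

Randomized truncation of Krylov methods is studied in [10, 15, 19], and its use in convex optimization in [14]. These works do not restrict memory. Given exact access to an integer matrix, Liu, Nguyen and Yang [9] solve linear systems in nearly linear space and polynomial time.

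### 2.3. Memory lower bounds in optimization

Woodworth and Srebro [18] asked for the tradeoff between memory and queries in convex optimization. Marsden et al. [11] and Chen and Peng [3] proved superlinear query bounds for nonsmooth functions. Sharan, Sidford and Valiant [17] proved memory–sample bounds for streaming regression.

The closest result is Blanchard's [1], for feasibility problems with a separation oracle. His query bounds are polynomial in the inverse accuracy. They hold for deterministic algorithms with subquadratic memory and for randomized algorithms with memory below $n^{5/4}$.

We take two ideas from this literature. From [11] we take the principle that a small memory cannot supply many null vectors of a random matrix. From [1] we take the use of layers whose costs multiply. Linear systems raise a new difficulty: the oracle has to approximate one fixed linear map, and products with that map can themselves be used to construct null vectors. Lemma 3.2 and the oracle of Section 3.3 address this. We know of no earlier superpolynomial MVP lower bound for linear systems that applies to all algorithms with subquadratic memory.

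## 3. Lower bound for bounded errors

The hard matrix is a sum of $r$ random bands at widely separated scales. A query can detect band $i+1$ only if it nearly lies in the null space of band $i$. We show that such vectors are costly to produce and that few of them can be remembered. Hence the number of vectors reaching a band falls by a power of $n$ from each band to the next.

**Notation.** Norms are Euclidean or spectral unless marked, and $P_V$ is the orthogonal projector onto $V$. The law of $YY^\top$ for a standard Gaussian $Y\in\mathbb R^{p\times f}$ is $\mathrm{Wish}_p(f)$. The letter $C$ denotes absolute constants. We take $n$ large in terms of $\delta$, and all asymptotic estimates are uniform in the other parameters.

### 3.1. The hard instance

Let $0<u\le1$ and $S\le n^{2-\delta}$, and let $r\le n^{\delta/20}$ be a positive integer. Put
$$d=\Big\lfloor \frac n{20r}\Big\rfloor,\quad q=\lfloor n^{1-\delta/4}\rfloor,\quad k=\lfloor n^{1-2\delta/5}\rfloor,\quad R=(n/u)^7,\quad \omega_i=R^{2(r+1-i)}.$$
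Then $\max(k,\sqrt d)\le q$, and
$$\frac qd=O(n^{-\delta/5}),\quad q^2=o(kd),\quad \frac{r^2k}{q}=O(n^{-\delta/20}),\quad S+qr^2\log n=o(k^2). \tag{3.1}$$

For $i\le r$, draw standard Gaussian matrices $X_i\in\mathbb R^{n\times d}$ and matrices $G_i\sim\mathrm{Wish}_d(d+q)$, all independent. Define
$$W_i=\frac{X_iG_iX_i^\top}{4n^2},\qquad W_{r+1}=I,\qquad A_i=\sum_{j=i}^{r+1}\omega_jW_j,\qquad A=A_1 .$$
For $i\le r$ we also use the inner-product norm
$$|x|_i^2=\|W_ix\|^2+\omega_i^{-2}\|x\|^2 .$$

Let $y=e_1$, $X=[X_1,\dots,X_r]$ and $\mathcal K=\ker X^\top$. Then $A$ is the identity on $\mathcal K$, and $\dim\mathcal K\ge0.95n$. Let $\mathcal G$ be the event that

- the singular values of $X$ lie in $[\sqrt n/2,\,2\sqrt n]$,
- $I\preceq G_i\preceq nI$ for all $i$, and
- $\|P_{\mathcal K}y\|^2\ge0.9$.

**Lemma 3.1 (Separation of the bands).** *We have $\mathbb P(\mathcal G)\to1$. On $\mathcal G$, for $i\le j\le r$ and all $x$,*
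$$\|W_j\|\le1,\qquad \|X_j^\top x\|\le8n^{3/2}\|W_jx\|,\qquad \omega_j|x|_j\le5\|A_ix\|. \tag{3.2}$$

*Proof.* The singular value conditions follow from (A1) with $t=n^{1/5}$, because $\sqrt{d+q}-\sqrt d\ge n^{1/4}$. The variable $\|P_{\mathcal K}y\|^2$ has a beta law with mean at least $0.95$ and variance $O(1/n)$.

The first two inequalities follow directly from the definition of $\mathcal G$. For the third, write $\omega_jW_jx=X_j\xi_j$. Then
$$\|(A_i-I)x\|=\Big\|\sum_{l=i}^rX_l\xi_l\Big\|\ge\frac{\sqrt n}2\|\xi_j\|\ge\frac14\,\omega_j\|W_jx\|.$$
Since $A_i\succeq I$, both $\|(A_i-I)x\|$ and $\|x\|$ are at most $\|A_ix\|$. ∎

### 3.2. Few products find few null vectors

For a subspace $V$, let $\nu_i(V)$ be the largest dimension of a subspace of $V$ on which $\|W_ix\|\le n^{-3}\|x\|$. An *$m$-query procedure for $W_i$* chooses at most $m$ vectors adaptively and sees their exact products with $W_i$. It has unlimited memory and may use any random variables independent of $(X_i,G_i)$.

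**Lemma 3.2 (Cost of null vectors).** *Let $V$ be the span of the queries of an $m$-query procedure for $W_i$, where $i\le r$ and $m\le q$. Then*
$$\mathbb E\big[\nu_i(V)\mathbf 1_{\mathcal G}\big]\le \frac{Cmq}{d},\qquad \mathbb P\big(\nu_i(V)\ge2k,\ \mathcal G\big)\le4e^{-k^2/16}.$$

*Proof.* Within this proof, write $X,G$ for $X_i,G_i$. We fix the auxiliary randomness. Since $\nu_i$ is monotone in $V$, we may assume that there are exactly $m$ orthonormal queries $v_1,\dots,v_m$. Put
$$a_t=X^\top v_t,\qquad c_t=Ga_t,\qquad b_t=Xc_t,\qquad \mathcal C_t=\mathrm{span}(c_1,\dots,c_t).$$
The procedure sees only the vectors $b_t$.

*Step 1: reduction to linear systems with $G$.* Given $G$, the vectors $a_t$ and $b_t$ are adaptive linear measurements of the Gaussian matrix $X$. The part of $X$ orthogonal to earlier measurements remains standard Gaussian. We can therefore generate the same joint law from fresh standard Gaussian vectors $g_t\in\mathbb R^d$ and $g_t'\in\mathbb R^n$, independent of $G$, as follows.

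The component of $a_t$ in $\mathcal C_{t-1}$ is fixed by the equations $c_s^\top a_t=b_s^\top v_t$ for $s<t$. Its other component is $(I-P_{\mathcal C_{t-1}})g_t$. The vector $b_t$ is a known vector plus
$$\|(I-P_{\mathcal C_{t-1}})c_t\|\,\big(I-P_{\mathrm{span}(v_1,\dots,v_t)}\big)g'_t .$$
Given all $g_t$ and $g_t'$, this is a deterministic process that accesses $G$ through $m$ products. It satisfies
$$a_t-g_t\in\mathcal C_{t-1}. \tag{3.3}$$

Let $\Gamma=[g_1,\dots,g_m]$. Let $Q_t$ contain the first $t$ queries to $G$ after orthonormalization, with any dependent query replaced by a new direction. Set
$$E_t=\Gamma^\top\big(G^{-1}-Q_t(Q_t^\top GQ_t)^{-1}Q_t^\top\big)\Gamma,\qquad Z=\log\frac{\det E_0}{\det E_m}.$$
The number $\xi^\top E_t\xi$ is the squared distance, in the $G^{-1}$ norm, from $\Gamma\xi$ to the range of $GQ_t$. Hence $E_m\preceq E_0$ and $Z\ge0$. When $I\preceq G\preceq nI$, relation (3.3) gives
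$$\xi^\top E_m\xi\le\Big\|\sum_t\xi_ta_t\Big\|^2,\qquad \xi^\top E_0\xi\ge\|\Gamma\xi\|^2/n .$$

Let $\nu'$ count the singular values of $[a_1,\dots,a_m]$ that are at most $8n^{-3/2}$. By (3.2), $\nu_i(V)\le\nu'$ on $\mathcal G$. It therefore suffices to bound $\nu'$ on the event $I\preceq G\preceq nI$. Let $\nu''$ count the singular values of $\Gamma$ below $1$. On a subspace of dimension at least $\nu'-\nu''$, the ratio $\xi^\top E_m\xi/\xi^\top E_0\xi$ is at most $64n^{-2}\le e^{-3}$. Thus
$$\nu'\le\nu''+Z/3. \tag{3.4}$$

For $1\le j\le m$, the Frobenius distance from $\Gamma$ to the matrices of rank at most $m-j$ is a 1-Lipschitz function of $\Gamma$. Its mean is at least $\sqrt j(\sqrt d-\sqrt m)$, and it is at most $\sqrt j$ when $\nu''\ge j$. By (A1),
$$\mathbb P(\nu''\ge j)\le e^{-jd/8}. \tag{3.5}$$

*Step 2: a recursion for the determinant.* Fix all $g_t$ and $g'_t$. Block elimination gives $E_t=U_t^\top\Sigma_t^{-1}U_t$. Here $\Sigma_t$ is the Schur complement of $G$ after $t$ queries, and $U_t\in\mathbb R^{(d-t)\times m}$ is the eliminated right-hand side. The matrix $U_t$ is determined by the first $t$ answers. By (A2) and induction, $\Sigma_t\sim\mathrm{Wish}_{d-t}(d+q-t)$ given those answers. This is the hidden Wishart argument of [2].

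Rotate so that the next query is the first coordinate vector. The next answer reveals the variables $s,h$ of (A2), and
$$U_t=\begin{pmatrix}\pi^\top\\ U'\end{pmatrix},\qquad U_{t+1}=U'-\frac{h\pi^\top}{\sqrt s}.$$
The ratio $F_t=\det(U_{t+1}^\top U_{t+1})/\det(U_t^\top U_t)$ is invariant under invertible column operations. We may thus assume that $U_t$ has orthonormal columns and $\pi=\alpha e_1$, with $0\le\alpha\le1$. Projecting the first column of $U_{t+1}$ off the others gives
$$F_t=\Big(\sqrt{1-\alpha^2}-\frac{\alpha\zeta}{\sqrt s}\Big)^2+\frac{\alpha^2s'}{s}.$$
Given the past, $\zeta\sim\mathcal N(0,1)$, $s\sim\chi^2_{d+q-t}$ and $s'\sim\chi^2_{d-t-1-m}$ are independent. In particular, each $U_t$ has full column rank almost surely.

The number $F_t$ is the squared norm of the image of a unit vector under
$$\begin{pmatrix}1&0\\0&\sqrt{s'/s}\end{pmatrix}\begin{pmatrix}1&-\zeta/\sqrt s\\0&1\end{pmatrix}.$$
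Hence $F_t\ge\min(1,s'/s)(1+|\zeta|/\sqrt s)^{-2}$, and
$$-\log F_t\le Y_t:=\frac{2|\zeta|}{\sqrt d}+2\Big|\log\frac sd\Big|+\Big|\log\frac{s'}d\Big|.$$
The $Y_t$ are independent, since their conditional laws do not depend on the past. Both chi-square parameters lie within $2q$ of $d$. Using (A3), $e^{|x|}\le e^x+e^{-x}$ and $\max(k,\sqrt d)\le q$, we obtain
$$\mathbb EY_t\le Cq/d,\qquad \mathbb Ee^{kY_t}\le8e^{Ckq/d}. \tag{3.6}$$

*Step 3: mean and tail.* By (A2), $\det E_t=\det(U_t^\top U_t)/\det\Theta_t$, where $\Theta_t\sim\mathrm{Wish}_m(q+m)$ for every $t$. Therefore
$$Z\le\sum_{t<m}Y_t+\log\det\Theta_m-\log\det\Theta_0 .$$
The last two terms have equal means, so $\mathbb EZ\le Cmq/d$. With (3.4) and (3.5), this proves the first claim.

By (3.6) and (3.1),
$$\mathbb P\Big(\sum_tY_t\ge k\Big)\le8^q\exp(Ckq^2/d-k^2)\le e^{-k^2/2}.$$
Each $\det\Theta_t$ is a product of $m\le q$ independent chi-square variables with more than $q$ degrees of freedom. By (A3), the centered logarithm has moment generating function at most $e^{4\lambda^2}$ for $|\lambda|\le q/4$. Taking $\lambda=\pm k/8$, each one-sided deviation by $k$ has probability at most $e^{-k^2/16}$. Hence $\mathbb P(Z\ge3k)\le3e^{-k^2/16}$. Equations (3.4) and (3.5) give the second claim. ∎

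The tail bound is small enough to allow a union bound over all $2^S$ memory states.

### 3.3. A truncating oracle

The oracle has one level for each band. Level $i\le r$ keeps subspaces $N_i\subseteq V_i$, initially zero. The first is spanned by the vectors it has recently sent on, and the second by those it has recently received.

An algorithm could try to use these subspaces as extra memory. We prevent this with small random factors. A *mask* is a matrix drawn uniformly from the Frobenius ball of radius $\rho=u/n$ about $I$. Draw independent masks $H_{i,t}$ for $i\le r$ and $t\ge0$, and start with $H_i=H_{i,0}$.

**Algorithm 3.1 (Answer to the query $v$ at time $t$).**

1. Send $v$ to level 1.
2. When a level $i\le r$ receives a vector, add it to $V_i$ and set $H_i=H_{i,t}$. Compute the maximum of $\mathrm{dist}(x,N_i)$ over $x\in V_i$ with $|x|_i\le1$. If it exceeds $R$, add a maximizer to $N_i$ and send that vector to level $i+1$. Level $r+1$ takes no action.
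3. Return $B_1v$, where $B_{r+1}=I$ and
$$B_i=H_i\big(\omega_iW_i+B_{i+1}P_{N_i}\big)\quad\text{on }V_i .$$
4. If some level $i\le r$ has received $q$ vectors since it was last cleared, take the largest such $i$. Clear levels $1,\dots,i$ by setting their subspaces to zero.

A *phase* of level $i$ is a maximal interval of steps not interrupted by a clearing of that level. We always have $N_i\subseteq V_{i+1}$ for $i<r$, so the oracle uses $W_i$ only on $V_i$.

For $x\in V_i$, put $x^{(i)}=x$ and $x^{(j+1)}=P_{N_j}x^{(j)}$. With $H_{r+1}=I$,
$$B_ix=\sum_{j=i}^{r+1}H_i\cdots H_j\,\omega_jW_jx^{(j)}. \tag{3.7}$$
Each product of masks here lies within $2r\rho$ of $I$.

**Lemma 3.3 (Accuracy).** *On $\mathcal G$, at step 3, every $x\in V_i$ satisfies*
$$\omega_j\|x-x^{(j)}\|\le6\|A_ix\|/R,\qquad i\le j\le r+1. \tag{3.8}$$
*Moreover, $\|B_1v-Av\|\le\frac u2\|Av\|$.*

*Proof.* We first show that step 2 maintains
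$$\mathrm{dist}(x,N_i)\le R|x|_i\qquad(x\in V_i). \tag{3.9}$$
A receipt raises $\dim V_i$ by at most one. So at most one eigenvalue of the form $\mathrm{dist}(\cdot,N_i)^2$ relative to $|\cdot|_i^2$ exceeds $R^2$. Step 2 adds its eigenvector to $N_i$. Any $x\in V_i$ differs by a multiple of that eigenvector from some $x'$ in the span of the other eigenvectors, and $|x'|_i\le|x|_i$. This restores (3.9).

Let $\epsilon_j$ be the left side of (3.8), so that $\epsilon_i=0$. By (3.9), (3.2) and $|\cdot|_j\le2\|\cdot\|$,
$$\epsilon_{j+1}\le R^{-2}\epsilon_j+R^{-1}\omega_j|x^{(j)}|_j\le R^{-1}\big(5\|A_ix\|+3\epsilon_j\big).$$
Induction gives (3.8). Finally, (3.7) yields
$$\|B_1v-Av\|\le(r+1)(10r\rho+12/R)\|Av\|\le\tfrac u2\|Av\|.\qquad∎$$

**Lemma 3.4 (Vectors sent in a phase).** *During one phase, level $i$ sends at most $4r\,\nu_i(V_i)$ vectors, where $V_i$ is taken just before the phase ends.*

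*Proof.* Suppose that it sends $m$ vectors, and write $\nu=\nu_i(V_i)$. Each has distance more than $R$ from the span of its predecessors, so they span a parallelepiped of Euclidean volume at least $R^m$. By Hadamard's inequality, its volume in the norm $|\cdot|_i$ is at most $1$.

On their span, the form $|\cdot|_i^2$ has all eigenvalues at least $\omega_i^{-2}$, and all but at most $\nu$ of them exceed $n^{-6}$. Thus
$$R^m\le\omega_i^{\nu}n^{3m}\le R^{2r\nu+m/2}.\qquad∎$$

The next lemma shows that a fresh mask hides the subspaces of the deeper levels. Define
$$\Phi_i=\sum_{j=i}^{r+1}H_{i+1}\cdots H_j\,\omega_jW_j,$$
where the empty product is $I$. This matrix involves no stored subspace.

**Lemma 3.5 (Masking).** *Suppose that $\mathcal G$ holds and level $i$ receives a vector at time $t$. Then*
$$B_i=H_{i,t}(I+\Xi)\Phi_i\quad\text{on }V_i,$$
*where $\Xi$ does not depend on $H_{i,t}$ or on later masks. For each resulting value of $\Xi$, the law of $H_{i,t}(I+\Xi)$ is within $n^{-2}$ of the mask law in total variation.*

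*Proof.* By (3.2), $\|\Phi_ix-A_ix\|\le10r^2\rho\|A_ix\|\le\frac12\|A_ix\|$. For $x\in V_i$, equations (3.7) and (3.8) then give
$$\|H_i^{-1}B_ix-\Phi_ix\|\le\frac{12r}R\|A_ix\|\le\frac{24r}R\|\Phi_ix\|.$$
Define $\Xi\Phi_ix=H_i^{-1}B_ix-\Phi_ix$ for $x\in V_i$, and let $\Xi$ vanish on $(\Phi_iV_i)^\perp$. This definition does not involve $H_{i,t}$, and $\|\Xi\|_F\le n/R$.

Right multiplication by $I+\Xi$ or its inverse moves any mask by at most $\eta=4n/R$ in Frobenius norm. Both laws are therefore uniform on sets that lie between the balls of radii $\rho-\eta$ and $\rho+\eta$ about $I$. Their total variation distance is at most
$$1-\Big(\frac{\rho-\eta}{\rho+\eta}\Big)^{n^2}\le\frac{2n^2\eta}\rho=\frac{8n^4}{uR}\le n^{-2}.\qquad∎$$

### 3.4. Counting the vectors that reach each level

Run an algorithm with $S$ bits and $T$ MVPs against Algorithm 3.1. For Solve, submit its output as query number $T+1$. For the other tasks, submit zero. Let $J_i$ be the total number of vectors received by level $i$, and put $\mu_i=\mathbb E[J_i\mathbf 1_{\mathcal G}]$. Note that $T+1=J_1\ge J_2\ge\cdots\ge J_{r+1}$.

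**Proposition 3.6 (Decay across levels).** *If $T\le n^r$, then for $1\le i\le r$,*
$$\mu_{i+1}\le9rk+n^{-\delta/25}\mu_i .$$

*Proof.* Fix $i$.

*Coupling.* Let $\Xi_t$ be the matrix of Lemma 3.5 if $\mathcal G$ holds and level $i$ receives a vector at time $t$. Otherwise let $\Xi_t=0$. We construct auxiliary matrices $H_t'$ in order of time.

Let $\mathcal F_{t-1}$ be generated by all bands, the seed, all masks of the other levels, and the matrices $H_{i,s},H'_s$ with $s<t$. Both $\Xi_t$ and the event of a receipt at time $t$ are $\mathcal F_{t-1}$-measurable. By maximal coupling, choose $H'_t$ to have the mask law given $\mathcal F_{t-1}$ and to equal $H_{i,t}(I+\Xi_t)$ with conditional probability at least $1-n^{-2}$.

Call a receipt *faulty* if this equality fails. The expected number of faulty receipts on $\mathcal G$ is at most $n^{-2}\mu_i$.

The sequence $(H'_t)$ is independent of $\mathcal F_0$. Let $\mathcal R$ consist of this sequence, the seed, the other bands and the masks of the other levels. Then $\mathcal R$ is independent of $(X_i,G_i)$.

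*Simulation.* At the start of a phase of level $i$, levels $1,\dots,i$ are empty. During the phase, the algorithm and levels $1,\dots,i-1$ depend on the remaining levels only through $B_i|_{V_i}$. This map changes only when level $i$ receives a vector.

A *record* specifies a starting time, a memory state and, for each of $q$ receipts, the time indices of the masks $H_{i+1},\dots,H_r$ then in force. By (3.1), the number of records is at most
$$2^S(T+2)^{qr+1}=e^{o(k^2)}.$$

Each fixed record defines a $q$-query procedure for $W_i$ that uses $\mathcal R$. The procedure runs the algorithm from the recorded time and state, together with levels $1,\dots,i-1$, initially empty. When a vector is sent to level $i$ at time $t$, the procedure queries $W_i$ on it. Until the next such query, it uses $H'_t\Phi_i|_{V_i}$ in place of $B_i|_{V_i}$, forming $\Phi_i$ from the recorded masks. It stops after $q$ queries or at time $T+1$.

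Let $\mathcal B$ be the event that $\mathcal G$ holds and, for some record, the queries span a space with $\nu_i\ge2k$. By Lemma 3.2,
$$\mathbb P(\mathcal B)\le e^{-k^2/20}\le1/(T+1).$$

On $\mathcal G$, consider a phase with no faulty receipt. By Lemma 3.5 and induction on time, the procedure with the true record of this phase reproduces all vectors received in it. Outside $\mathcal B$, Lemma 3.4 shows that the phase sends at most $8rk$ vectors. Any phase at all sends at most $q$.

*Counting.* Each clearing of level $i$ is caused by some level $j\ge i$ reaching $q$ receipts. Since $J_j\le J_i$, level $i$ has at most $1+rJ_i/q$ phases. Therefore
$$\mu_{i+1}\le8rk\,(1+r\mu_i/q)+qn^{-2}\mu_i+1 .$$
The claim follows from (3.1). ∎

**Theorem 3.7 (Lower bound for bounded errors).** *Let $0<\delta\le1/2$, $n\ge n_0(\delta)$ and $0<u\le1$. Let $r$ be an integer with $50/\delta\le r\le n^{\delta/20}$, and let $\kappa\ge(n/u)^{15r}$. Suppose that an algorithm with at most $n^{2-\delta}$ bits performs Solve, Quad or LogDet with probability at least $3/5$, for every input and every bounded oracle at level $u$. Then it uses*
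$$T\ge n^{\delta r/50}$$
*MVPs.*

*Proof.* Assume that $T<n^{\delta r/50}$. We first show that $J_{r+1}=0$ with probability $1-o(1)$.

Put $i_0=\lceil r/2\rceil+1$. Iterating Proposition 3.6 gives
$$\mu_{i_0}\le18rk+n^{-\delta r/50}(T+1)\le20rk=o(q).$$
Thus $J_{i_0}<q$ with probability $1-o(1)$.

Now fix $i\le r$ and $1\le m<q$. If $J_i\le m$, then level $i$ is never cleared. Moreover, the whole experiment, stopped just before level $i$ receives its $(m+1)$st vector, is an $m$-query procedure for $W_i$. Lemmas 3.2 and 3.4 and Markov's inequality give
$$\mathbb P\big(\mathcal G,\ J_i\le m,\ J_{i+1}>mn^{-\delta/20}\big)\le\frac{Crq}{d}\,n^{\delta/20}=O(n^{-\delta/10}).$$
Start with $i=i_0$ and $m=q-1$, and replace $m$ by $\lfloor mn^{-\delta/20}\rfloor$ at each level. It reaches zero within $\lceil20/\delta\rceil\le\lfloor r/2\rfloor$ levels. Hence $\mathcal E=\mathcal G\cap\{J_{r+1}=0\}$ has probability $1-o(1)$.

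On $\mathcal G$, both $A$ and $A'=A+nI$ have spectrum in $[1,\kappa]$. By Lemma 3.3, Algorithm 3.1 is a bounded oracle for $A$. As long as no vector has reached level $r+1$, we have $N_r=0$, so (3.8) shows that every query satisfies
$$\|v\|\le6\|Av\|/R. \tag{3.10}$$

*Solve.* On $\mathcal E$, a correct output $x$ would satisfy $\|x\|\le9/R$ by (3.10). Since $P_{\mathcal K}A=P_{\mathcal K}$, this would give $\|P_{\mathcal K}y\|\le1/2+9/R$, contrary to $\mathcal G$. So the success probability on $\mathcal G$ is $o(1)$, a contradiction.

*Quad and LogDet.* Define an oracle for $A'$ that copies the oracle for $A$ until a vector reaches level $r+1$. It answers that query and all later ones exactly. By (3.10), its error is at most
$$(u/2+6n/R)\|Av\|\le u\|A'v\|.$$
Run the algorithm on $A$ and $A'$ with the same seed and masks. On $\mathcal E$ the outputs coincide. However,
$$y^\top A^{-1}y-y^\top A'^{-1}y\ge0.9-\frac1n,\qquad \log\det A'-\log\det A\ge0.95\,n\log n .$$
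The two runs therefore cannot both succeed on $\mathcal E$. By assumption they both succeed with probability at least $1/5$ given $\mathcal G$, a contradiction. ∎

The theorem applies to every reorthogonalization window, deflation space or learned preconditioner that fits in the stated memory. The hard matrices have the form of a regularized covariance matrix: the identity plus a positive semidefinite matrix of rank at most $n/20$.

## 4. Algorithms for bounded errors

We now match the lower bound. The method passes through a chain of shifted matrices, a device used, for example, in [8]. Each link is solved in small space by modular arithmetic, in the spirit of [9]. Modular arithmetic requires repeated readings of an entry to agree exactly. We obtain this from the randomly shifted rounding of Saks and Zhou [16].

**Theorem 4.1 (Upper bounds).** *Let $n$ be large, $u\le n^{-20}$ and $\log(\kappa/u)\le n$. There is an algorithm that, for every input and every bounded oracle at level $u$, returns the following with probability $1-o(1)$: a vector $x$ with $\|Ax-y\|\le20u$, the value $y^\top A^{-1}y$ to within $20u$, and $\log\det A$ to within $1$. It can be run with either*

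*(a) $O(n\log^2(\kappa/u))$ bits and at most $n^{22(1+\log\kappa/\log(1/u))}$ MVPs, or*

*(b) $O(n^2\log(\kappa/u))$ bits and $O(n\log(\kappa/u))$ MVPs.*

*Proof.* Put $\beta=u^{-1/2}$, $\ell=\lceil\log_2(1/u)\rceil\le2n$ and
$$p=\Big\lceil\frac{\log(16n\kappa)}{\log\beta}\Big\rceil\le2+\frac{2\log\kappa}{\log(1/u)}\le n .$$
Let $\sigma_j=8n\kappa\beta^{-j}$ for $0\le j<p$, and let $\sigma_p=0$. Define
$$K_j=A+\sigma_jI,\qquad M_j=K_{j+1}K_j^{-1}=I-(\sigma_j-\sigma_{j+1})K_j^{-1}.$$
The spectrum of $M_j$ lies in $[1/\beta,1]$.

For $\|f\|\le1$, a *crude solve* with $K_j$ returns $x$ with $\|K_jx-f\|\le1/4$. A *fine solve* achieves $20u$. We store vectors on a grid of spacing $u/(100n^2\kappa)$, so that rounding changes a residual by at most $u/10$. For $j=0$, the vector $f/\sigma_0$ is a crude solve.

*From crude to fine.* Start with $x=0$ and residual bound $\tau=1$. While $\tau\ge20u$, do the following. Since $\|Ax\|\le\|K_jx\|\le2$, one MVP gives the residual to within $3u$, including rounding. The computed residual has norm at most $5\tau/4$. Apply a crude solve at that scale and add the result to $x$. The new residual is at most
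$$5\tau/16+3.1u\le\tau/2,$$
so we may halve $\tau$. A fine solve thus costs at most $\ell$ crude solves and $\ell$ further MVPs.

*Reading $M_j$ consistently.* Since $\sigma_j\|K_j^{-1}\|\le1$, one fine solve gives any column of $M_j$ to within $20u$. Put $\gamma=1/(n^4\beta)$, and draw a single $\vartheta$ uniformly from $[0,1)$. Define, entrywise,
$$\widehat M_j=\gamma\lfloor M_j/\gamma+\vartheta\rfloor .$$
The probability that some entry of some $M_j/\gamma+\vartheta$ lies within $20u/\gamma$ of an integer is at most $40pn^2u/\gamma=o(1)$. Outside this event, one fine solve gives any entry of $\widehat M_j$ exactly, whatever the oracle does. Also $\|\widehat M_j-M_j\|\le1/(n^3\beta)$.

*Determinants in small space.* An integer matrix with entries of size $O(1/\gamma)$ has a determinant of $O(n\ell)$ bits. This determinant is fixed by its residues modulo $O(n\ell)$ primes larger than $n$, each of $O(\log n)$ bits.

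For one prime, compute the traces of the first $n$ powers by applying the matrix $n$ times to each coordinate vector. Newton's identities then give the determinant modulo that prime. Combine the residues one at a time by the Chinese remainder theorem. This uses $O(n\ell)$ bits and $O(n^5\ell)$ readings of entries.

*From $K_j$ to $K_{j+1}$.* Round $f$ to $\widehat f\in\gamma\mathbb Z^n$. Compute $z=\widehat M_j^{-1}\widehat f$ by Cramer's rule, one coordinate at a time, and round it for storage. Then $\|z\|\le2\beta$ and $\|M_jz-f\|\le1/8$. A scaled fine solve gives $x$ with $\|K_jx-z\|\le40\beta u$. Since $K_{j+1}=M_jK_j$, this $x$ is a crude solve with $K_{j+1}$.

*Outputs.* A fine solve with $K_p=A$ gives $x$, and $|y^\top x-y^\top A^{-1}y|\le20u$. We also return
$$n\log\sigma_0+\sum_{j<p}\log\det\widehat M_j .$$
This differs from $\log\det A$ by at most $1/8+2p/n^2\le1$. The algorithm aborts on overflow or division by zero, so its resource bounds also hold when it fails.

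*Resources.* A crude solve with $K_{j+1}$ uses $O(n^6\ell)$ fine solves with $K_j$. The cost of a fine solve therefore grows by a factor of at most $n^9$ per link, and the total is at most $n^{11p}$. Each of the $p+1$ recursion levels stores $O(n\log(\kappa/u))$ bits. This proves (a).

For (b), store the matrix $L_j$ whose columns are fine solves with $K_j$ for the coordinate vectors. It determines $\widehat M_j$ and satisfies $\|K_jL_j-I\|\le20u\sqrt n$. In the crude solve with $K_{j+1}$ we may then take $x=L_jz$, which uses no MVP. So $L_{j+1}$ costs at most $n\ell$ MVPs, after which $L_j$ is discarded. The total is $O(pn\ell)=O(n\log(\kappa/u))$. ∎

Theorem 1.1(a) and the upper bound in Theorem 1.1(b) follow. The lower bound in Theorem 1.1(b) is Theorem 3.7 with $r=\lfloor\log\kappa/(15\log(n/u))\rfloor$.

## 5. Unbiased errors

An unbiased oracle lets the algorithm buy precision by averaging. Higher precision shortens the recursion of Section 4. The next theorem shows that balancing these two costs is optimal, up to the constant in the exponent.

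**Theorem 5.1 (Complexity with unbiased errors).** *Let $0<\delta\le1/2$, $n\ge n_0(\delta)$ and $n^{C/\delta^2}\le\kappa\le\exp(n^{\delta/20})$, where $C$ is a large absolute constant. Put $\Lambda=\sqrt{\log n\log\kappa}$, and let $e^{-\Lambda}\le u\le1$. The following hold for each of the three tasks.*

*(a) An algorithm with $O(n\log^2\kappa)$ bits and $e^{O(\Lambda)}$ MVPs solves it for all unbiased oracles at level $u$.*

*(b) Every algorithm with at most $n^{2-\delta}$ bits that solves it for the Gaussian oracle at level $u$ uses at least $e^{\delta\Lambda/6000}$ MVPs.*

*Proof.* (a) Apply Theorem 4.1(a) at level $u'=e^{-20\Lambda}\le n^{-20}$. It uses $T'=e^{O(\Lambda)}$ MVPs. Replace each of them by the mean of $m=\lceil20T'/u'^2\rceil$ answers to the same query.

The partial sums of the errors form a martingale. By Doob's inequality, their norms all stay at most $mu'\|Av\|$, except with probability at most $1/(20T')$. So with probability at least $19/20$, all $T'$ means have relative error at most $u'$. On this event the running sums can be kept with $O(\log\kappa)$ bits per entry, within the rounding allowance of Theorem 4.1. The total number of MVPs is $mT'=e^{O(\Lambda)}$.

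(b) We may assume that $T\le e^\Lambda$. Put $u'=ue^{-\Lambda}/n$. Given an answer $z$ from a bounded oracle at level $u'$, pass $z+u\|z\|g/\sqrt n$ to the algorithm, taking a fresh Gaussian $g$ from the seed. This needs no additional memory.

If $v\ne0$, write $\varrho=\|z\|/\|Av\|$, so that $|\varrho-1|\le u'$. The Kullback–Leibler divergence of this answer from that of the Gaussian oracle is
$$\frac n2\big(\varrho^2-1-2\log\varrho\big)+\frac{n\|z-Av\|^2}{2u^2\|Av\|^2}\le\frac{2nu'^2}{u^2}.$$
If $v=0$, the answers agree. By Pinsker's inequality, the two runs can be coupled to agree except with probability $T\sqrt n\,u'/u\le n^{-1/2}$. The modified algorithm therefore succeeds with probability at least $3/5$ against all bounded oracles at level $u'$.

Set $r=\lfloor\Lambda/(60\log n)\rfloor$. Since $n/u'\le e^{4\Lambda}$, we have $(n/u')^{15r}\le\kappa$. The assumed range of $\kappa$ gives $50/\delta\le r\le n^{\delta/20}$. Theorem 3.7 now yields
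$$\log T\ge\frac{\delta r\log n}{50}\ge\frac{\delta\Lambda}{6000}.\qquad∎$$

This proves Theorem 1.1(c). In particular, a superpolynomial lower bound holds even when the errors are independent and Gaussian, provided $\log\kappa/\log n\to\infty$.

## 6. Conclusion

In the range of Theorem 1.1, we have determined the MVP complexity of linear solves, inverse quadratic forms and log-determinants under subquadratic memory, up to constants in the exponent. At error level $n^{-20}$, nearly quadratic memory makes the dependence on $\kappa$ logarithmic. With memory polynomially below quadratic, the dependence is a power of $\kappa$ for bounded errors and $\exp\Theta(\sqrt{\log n\log\kappa})$ for unbiased errors.

Our constants are far apart, and the low-memory algorithm is not meant for practical use. Two questions remain: the sharp exponent for nearly linear memory, and the tradeoff when $\kappa\le1/u$, where the MVP count is polynomial but its degree is not determined here.

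## Appendix A. Gaussian and Wishart facts

**(A1)** Let $Y\in\mathbb R^{p\times m}$ be standard Gaussian, with $m\le p$. Its smallest singular value has mean at least $\sqrt p-\sqrt m$. With probability at least $1-2e^{-t^2/2}$, all its singular values lie within $\sqrt m+t$ of $\sqrt p$. A function of $Y$ that is 1-Lipschitz in the Frobenius norm falls $t$ below its mean with probability at most $e^{-t^2/2}$. See [4].

**(A2)** Let $\Sigma\sim\mathrm{Wish}_p(f)$ with $f\ge p$. In any fixed orthonormal basis,
$$\Sigma=\begin{pmatrix}s&\sqrt s\,h^\top\\ \sqrt s\,h&hh^\top+\Sigma'\end{pmatrix},$$
where $s\sim\chi_f^2$, $h\sim\mathcal N(0,I_{p-1})$ and $\Sigma'\sim\mathrm{Wish}_{p-1}(f-1)$ are independent. Hence $\det\Sigma$ is a product of independent $\chi^2_f,\dots,\chi^2_{f-p+1}$ variables. If a fixed $Q\in\mathbb R^{p\times m}$ has orthonormal columns, then $(Q^\top\Sigma^{-1}Q)^{-1}\sim\mathrm{Wish}_m(f-p+m)$. See [12, Section 3.2].

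**(A3)** Let $s\sim\chi^2_f$ with $f\ge4$. Then $|\mathbb E\log s-\log f|\le2/f$, $\mathrm{Var}(\log s)\le8/f$, and
$$\mathbb E\exp\big(\lambda(\log s-\mathbb E\log s)\big)\le e^{4\lambda^2/f}\qquad(|\lambda|\le f/4).$$
Indeed, the derivative of $\log\mathbb Es^\lambda$ is $\log2+\psi(f/2+\lambda)$, where $\psi$ is the digamma function. For $x\ge1$ one has $|\psi(x)-\log x|\le1/x$ and $\psi'(x)\le2/x$.
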